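# Stable Matching with Near-Perfect Predictions: Nearly Tight Lower Bounds for Few-Round and Deterministic Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A good prediction of each hospital's match rank lets deferred acceptance run on short lists. We ask whether good predictions of the preferences themselves give similar savings. In our model, every hospital's list is known exactly, and every resident's list is known up to swaps of adjacent entries. Stability can then be verified with one bit per resident.

Finding a stable matching can still require almost all of the missing information. First, we construct markets with $n$ agents per side and independent, uniformly random swaps in which every randomized protocol with $r=o(\log n/\log\log n)$ rounds of simultaneous messages needs $n^{2-o(1)}$ bits. This holds even for deciding whether 90% of the hospitals get their first choice or a partner of rank at least $0.9n$. With one more round, one bit per resident suffices with high probability. Second, for every $\varepsilon>0$, we construct markets with at most $L$ swaps per resident and $n=L^{O_\varepsilon(1)}$ in which every deterministic protocol needs $\Omega(nL^{1-\varepsilon})$ bits in the worst case, however many rounds it uses. Revealing everything costs $nL$ bits.

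## 1 Introduction

A clearinghouse that matches residents to hospitals must learn enough about their preferences to rule out every blocking pair. In a large market, collecting complete lists is expensive. It is natural to hope that historical data can replace most of this effort.

McCauley, Moseley, Niaparast, and Singh (2026) formalize this hope. They give each hospital a predicted rank for its match and prune its list to a window around that rank, or to a prefix. If a stable matching survives the pruning, their window-truncated and prefix-truncated deferred-acceptance algorithms (WDA and PDA) find one, with work proportional to the prediction error. Without that promise, they prove a quadratic lower bound. That bound comes from the cost of *verifying* stability, as does the earlier bound of Gonczarowski et al. (2019).

This leaves two questions.

1. **Obtaining predictions.** If the preference lists are highly predictable, are the match ranks predictable, or at least cheap to learn?
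2. **Using predictions.** If predictions make verification cheap, do they also make it cheap to find a stable matching?

We show that both answers can be negative, with lower bounds that nearly match the cost of eliciting everything.

### 1.1 Our Model: Near-Perfect Predictions

A **swap market** of size $n$ has $n$ residents and $n$ hospitals, each with a public, complete, strict predicted list. On each resident's list, some disjoint pairs of consecutive entries are publicly marked as **swaps**. The resident holds one private bit per swap, giving the true order of that pair. The prediction is otherwise correct. Thus the hospitals' lists are exact, and no entry of a resident's list is misplaced by more than one position.

In a **protocol**, residents write prefix-free messages on a public blackboard. In one **round**, any number of residents write simultaneously, using their own bits and the earlier rounds. The output is determined by the blackboard and any public randomness. The **cost** is the maximum total number of bits written. Computation is free, and the protocol knows the input distribution.

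For example, submitting pruned lists once, as in WDA, takes one round. Each extension of the lists in PDA takes another.

Verification in a swap market costs at most $n$ bits. The set of hospitals that a resident prefers to its partner depends only on the swap containing that partner, if there is one.

### 1.2 Our Contributions

**A near-quadratic bound for few rounds.** Our first result holds for independent preferences. Logarithms are base 2.

**Theorem 1.1.** *Let $n$ be sufficiently large and $1\le r\le \log n/(4\log\log n)$. There is a swap market of size $n$, with a set $H^*$ of at least $0.9n$ hospitals, such that the following hold when the swap bits are independent and uniform.*

*(a) With probability $1-o(1)$, one of two cases occurs. Either every stable matching gives every hospital in $H^*$ its first choice, or every stable matching gives every hospital in $H^*$ a partner of rank at least $0.9n$.*

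*(b) Every randomized $r$-round protocol that identifies the case with probability at least $2/3$ has cost*
$$\Omega\!\left(\frac{n^2}{(2\log n)^{2r+10}}\right).$$
*The same holds for protocols that output a stable matching with probability at least $2/3$.*

*(c) An $(r+1)$-round protocol, in which each resident writes at most one bit, outputs a stable matching with probability $1-o(1)$.*

The bound is $n^2/\operatorname{polylog} n$ for constant $r$, and $n^{2-o(1)}$ for $r=o(\log n/\log\log n)$. Revealing all swaps costs at most $n^2/2$ bits.

The theorem also limits how rank predictions can be obtained. For any hospital in $H^*$, a window of fewer than $0.9n$ entries that contains a stable partner identifies the case. So producing even one such window is subject to the same lower bound.

**A nearly tight bound for deterministic protocols.** Our second result allows any amount of interaction.

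**Theorem 1.2.** *For every $\varepsilon>0$ and infinitely many $L$, there is a swap market of size $n\le L^{O_\varepsilon(1)}$, with at most $L$ swaps per resident, in which every deterministic protocol that always outputs a stable matching has cost $\Omega(nL^{1-\varepsilon})$.*

This is within a factor $L^\varepsilon$ of revealing every swap. It is not a quadratic bound in $n$, since $L$ is a small power of $n$. Neither theorem covers randomized protocols with many rounds.

**Techniques.** Both proofs use a *carousel*, a submarket that can rest in any of $L$ positions. Each position exposes a different swap of the same residents, and the carousel reports the majority of the exposed bits. Learning one majority requires hearing from many of these residents. A protocol that does not know the final position must pay this cost for many positions.

### 1.3 Related Work

**Stable matchings.** Deferred acceptance is due to Gale and Shapley (1962). Quadratic lower bounds were proved by Ng and Hirschberg (1990), Segal (2007), Chou and Lu (2010), and Gonczarowski et al. (2019), for worst-case preferences that are private on both sides. When hospital lists are public, Gonczarowski and Thomas (2024) show that the deferred-acceptance outcome can be verified with $\tilde O(n)$ bits. For separable random markets, Ashlagi et al. (2020) give upper and lower bounds of about $\sqrt n$ bits per agent. Theorem 1.1 shows that, with few rounds, independence alone allows almost no savings over complete lists.

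**Algorithms with predictions.** Mitzenmacher and Vassilvitskii (2022) survey this framework. The closest work is that of McCauley et al. (2026). Their algorithms take predicted match ranks as input, while we start from predicted lists. Agarwal and Cole (2023) show that short lists suffice for most agents in markets built from public ratings and private scores.

**Interaction and earlier techniques.** The value of interaction for welfare maximization was studied by Dobzinski, Nisan, and Oren (2014) and Alon et al. (2015). Our round-by-round argument follows the pointer-chasing method of Nisan and Wigderson (1993). Lemma 4.3 is a standard kind of estimate in distributed statistics; see Zhang et al. (2013). The link between comparator networks and stable matchings is due to Mayr and Subramanian (1992). Section 5 uses the five-cell partition of the not-all-equal function, from the study of subcube partitions (Friedgut, Kahn, and Wigderson 2002).

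## 2 Preliminaries

We describe our markets using incomplete lists, with mutual acceptability. We use the following classic fact (see Gusfield and Irving 1989).

**Theorem 2.1 (Lone-Wolf Theorem).** *In a one-to-one market with strict, possibly incomplete lists, all stable matchings match the same set of agents.*

**Capacities and complete lists.** Some of our hospitals have capacity greater than one. We replace each by unit-capacity copies with the same list, and residents rank these copies consecutively in a fixed order. A stable assignment gives a stable matching by placing better residents at earlier copies. Swaps will involve only unit-capacity hospitals.

Our markets have at least as many positions as residents. We add dummy residents to balance the sides, then append all missing entries to the end of each list in a fixed order. A stable matching of the completed market restricts to a stable matching of the original one. Conversely, a stable matching that matches all original residents extends to the completed market: match the dummies stably to the vacant hospitals.

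**Networks.** A *network* is a loopless directed multigraph with integer arc capacities. Each node has an integer *supply* and an order on its outgoing arcs. While building a network, we allow arcs with a loose end.

A *flow* assigns each arc an integer between zero and its capacity, subject to two conditions:

- At each node, outflow equals inflow plus supply.
- An arc carries flow only if all earlier arcs out of its tail are saturated.

A network with zero supplies defines a market. Each node becomes a hospital whose capacity is its total outgoing capacity. Each unit of an arc's capacity becomes a resident who lists the tail and then the head. We call it an *own resident* of the tail. Order a hospital's own residents by the order of their arcs, breaking ties in a fixed way. The hospital ranks all other applicants first, followed by its own residents in reverse order. An arc may also end at a *sink*, a hospital with a specified capacity and no own residents.

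Given a flow, move the first $f$ residents of each arc carrying $f$ units to its head, and leave the others at its tail. Any additional resident placed at a node counts as one unit of inflow.

**Lemma 2.2.** *This assignment fills every non-sink node, and no resident of an arc is in a blocking pair.*

*Proof.* Conservation keeps every node full. A resident who has not moved has its first choice. A resident who has moved prefers only its tail. The tail holds arrivals and own residents later in the order, all of whom it prefers. ∎

## 3 The Carousel

Fix an odd integer $q$ and positive integers $L\le q$ and $W\le (q-1)/2$. A carousel has $q$ residents called *voters*, each with $L$ swaps. They are its only residents with private information.

**The base market.** Take two copies, called sides 0 and 1, of a sorting network on $q$ wires with $O(\log^2q)$ layers (Batcher 1968). View each comparator as a node with two incoming and two outgoing unit arcs, with the upper outgoing arc first. Wire $i$ on side $s$ begins at an entry node of capacity one. Voter $i$ lists its two entry nodes, in an order given by a private bit.

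Place every voter at its first choice, and suppose that $A$ voters choose side 0. The networks move the resulting units of flow to their top wires. For each $t\in[q]$, pair output $t$ of side 0 with output $q+1-t$ of side 1. Exactly one arc of the pair carries flow. It is the side-0 arc if and only if $t\le A$.

Call the $W$ indices $t=(q+1)/2,\ldots,(q-1)/2+W$ *taps*. For every other index, both arcs end at a common sink of capacity one, which is therefore full. For a tap $t$, the resident of the side-$s$ arc is called a *caller*. Its arc ends at an outside hospital called a *desk*.

The input is *clear* unless $(q-1)/2<A<(q-1)/2+W$. On a clear input with majority side $s$, all $W$ side-$s$ callers move to their desks, and the other callers do not move. A uniform input fails to be clear with probability at most $W/\sqrt q$.

**Rotating the base market.** Group the hospitals, other than desks, into layers: the entry nodes of each side, each comparator layer of each side, and the sinks. No resident lists two hospitals in the same layer. Pad each layer to exactly $q$ hospitals of equal capacity, filling each new hospital with residents who list only it. Number each layer by $\mathbb Z_q$.

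For $k=0,\ldots,L-1$, *frame $k$* is a copy of the base market on the same agents, in which hospital $j+k$ of each layer plays the role of hospital $j$. Frame $k$ uses fresh private bits and its own desks $u_{k,t,s}$. Since $L\le q$, no resident–hospital pair appears in two frames.

Each resident's list is the concatenation of its lists in frames $0,1,\ldots,L-1$. Each hospital prefers applicants from later frames. Within a frame, it uses the ranking of the role it plays.

The carousel has $O(q\log^2q)$ agents, not counting desks. The *value* of a frame is the side chosen by a majority of voters in that frame.

**Lemma 3.1.** *Suppose frame $K$ is clear and has value $s$. There is an assignment of all the carousel's residents that fills its hospitals and places callers exactly at the desks $u_{K,t,s}$. It depends only on the bits of frame $K$. No resident of the carousel is in a blocking pair, provided every desk of a frame $k<K$ holds someone it prefers to its caller.*

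*Proof.* Use the base-market assignment in frame $K$. Voters get their first choice within that frame, so by Lemma 2.2 no pair from frame $K$ blocks. Every resident prefers its assignment to its entries from later frames. Every hospital is filled through frame $K$, so it prefers its residents to applicants from earlier frames. The proviso handles the earlier desks. ∎

## 4 Lower Bound for Few Rounds

We arrange carousels in $r+1$ stages. The values reported by one stage specify the frame used by the next. We first build the gadget that passes this information along.

### 4.1 Valves

Let $L=2^b$. A *valve* has levels $j=0,\ldots,b$. Level $j$ has desks $u^j_k$ for $0\le k<2^j$. The single desk at level 0 is the *outlet*. The desks at level $b$ will be listed by one caller of a carousel.

Each level $j\ge1$ also has hospitals $w^j_k$ for $0\le k<2^j$, and the following residents.

- For $k<2^j$, resident $f^j_k$ has list $(u^j_k,w^j_k)$.
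- For $k<2^j-1$, resident $g^j_k$ has list $(w^j_{k+1},u^j_k)$.
- There are two *runners*, $R^j_0$ and $R^j_1$. Runner $R^j_\beta$ first lists an outside hospital, its *home*. Then, for $k=0,\ldots,2^j-1$, it lists $w^j_k$, followed by $u^{j-1}_{k-\beta2^{j-1}}$ if that desk exists.

The runners of level $j$ act as the callers of level $j-1$. All hospitals have capacity one, with rankings
$$u^j_k:\quad g^j_k\succ\text{callers}\succ f^j_k,
\qquad
w^j_k:\quad f^j_k\succ\text{runners}\succ g^j_{k-1}.$$
We omit residents that do not exist and order the two runners arbitrarily. A valve has $O(L)$ agents.

Write $K=\sum_{j=1}^b\beta_j2^{j-1}$. The valve is *set to $K$* if, for each $j$, runner $R^j_{1-\beta_j}$ is at home, while the home of $R^j_{\beta_j}$ holds someone it prefers to that runner.

**Lemma 4.1.** *A valve set to $K$ has two configurations:*

- *An* idle *one, with no outside caller and no runner of this valve at the outlet.*
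- *A* fired *one, with the outside caller at $u^b_K$ and a runner of this valve at the outlet.*

*In both, all residents of the valve are matched, none is in a blocking pair, and $u^b_k$ holds $g^b_k$ for all $k<K$.*

*Proof.* Let $k_j=K\bmod 2^j$, so that $k_{j-1}=k_j-\beta_j2^{j-1}$. At each level $j\ge1$, give $f^j_k$ and $g^j_k$ their second choices for $k<k_j$. Give $f^j_k$ its first choice for $k>k_j$, and give $g^j_k$ its first choice for $k\ge k_j$.

This leaves hospitals $u^j_{k_j},w^j_{k_j}$ and residents $f^j_{k_j},R^j_{\beta_j}$.

- In the idle configuration, place $f^j_{k_j}$ at $u^j_{k_j}$ and the runner at $w^j_{k_j}$.
- In the fired configuration, the caller from above takes $u^j_{k_j}$. Place $f^j_{k_j}$ at $w^j_{k_j}$ and the runner at $u^{j-1}_{k_{j-1}}$.

If $f^j_k$ has its second choice, its first choice holds $g^j_k$ or a caller. If $g^j_k$ has its second choice, its first choice holds $f^j_{k+1}$ or a runner. Besides its home, the displaced runner prefers only hospitals $w^j_k$ holding $f^j_k$, and desks $u^{j-1}_k$ with $k<k_{j-1}$, which hold $g^{j-1}_k$. In every case the hospital prefers its occupant. ∎

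### 4.2 Constructing the Stable Matching Instance

**The stages.** Let $q=L+1$ and $W_i=2(2b)^{r-i}$. Stage $i\in\{0,\ldots,r\}$ has $b$ carousels, each with $W_i$ taps. For every carousel, tap $t$, and side $s$, it has a valve whose top desks are $u^b_k=u_{k,t,s}$.

For $i<r$, stage $i+1$ has $2bW_{i+1}=W_i$ valves, so we can index them by the taps of stage $i$. In the valve with index $t$, let the home of runner $R^j_\beta$ be the outlet of the stage-$i$ valve for carousel $j$, tap $t$, and side $\beta$. Each outlet ranks its own valve's runners above the resident whose home it is.

At stage 0, delete the runners $R^j_1$ and give the runners $R^j_0$ no home. This sets those valves to 0.

Define $K_0=0$. Let the $j$th binary digit of $K_{i+1}$ be the value of frame $K_i$ in carousel $j$ of stage $i$. Let $\sigma$ be the first digit of $K_{r+1}$.

**The hospitals $H^*$.** Add hospitals $h_0,\ldots,h_{M-1}$, which form $H^*$, and residents $c_0,\ldots,c_{M-1}$. Resident $c_i$ lists $h_i,h_{i+1},\ldots,h_{i+M-1}$, with indices modulo $M$. The pair $(c_i,h_{i+d})$ has *offset* $d$, and hospitals prefer larger offsets.

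Finally, add residents $x,y$ and hospitals $e,e'$. The homes of $x$ and $y$ are the two side-0 outlets for carousel 1 of stage $r$.

- Resident $x$ lists its home, $h_0$, and $e'$. Hospital $h_0$ ranks $x$ second, and $e'$ lists only $x$.
- Resident $y$ lists its home and $e$. Resident $c_0$ inserts $e$ second in its list, and $e$ ranks $y$ above $c_0$.

**Lemma 4.2.** *Suppose that, for each $i$, frame $K_i$ is clear in all carousels of stage $i$. Then the bits of these frames determine a stable matching that matches all residents. Moreover, in every stable matching, all hospitals in $H^*$ have offset $M-1$ if $\sigma=0$, and offset $0$ if $\sigma=1$.*

*Proof.* Put the carousels of stage $i$ in frame $K_i$. Fire the valves that receive a caller, and leave the others idle. By induction, the occupied outlets set all valves of stage $i+1$ to $K_{i+1}$. Lemma 4.1 supplies the proviso of Lemma 3.1, so no resident of any stage is in a blocking pair.

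If $\sigma=0$, the homes of $x$ and $y$ are taken. Match $x$ to $e'$, match $y$ to $e$, and use offset $M-1$. Hospital $e$ and all of $H^*$ have their first choices, so the matching is stable. If $\sigma=1$, leave $x$ and $y$ at home and use offset 0. All these residents have their first choices, and $e,e'$ are vacant.

Now consider any stable matching, and apply Theorem 2.1.

- If $\sigma=0$, then $e'$ is occupied, necessarily by $x$. So $h_0$ holds its first choice, and $H^*$ is filled by the residents $c_i$.
- If $\sigma=1$, then $e$ is vacant. So $c_0$ has its first choice, and all residents $c_i$ are matched in $H^*$.

It remains to show that all offsets are equal. Suppose the largest offset is $d\ge1$, attained at $h_j$. That hospital's resident prefers $h_{j-1}$, where its offset would be $d-1$. Stability forces $h_{j-1}$ to have offset $d$ as well. Repeating around the cycle proves the claim. ∎

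### 4.3 Bounding the Communication

We now show that a cheap $r$-round protocol learns little about $K_{r+1}$.

**Lemma 4.3.** *Let $X_1,\ldots,X_q$ be independent uniform signs, with $q$ odd. Suppose they are also independent conditional on a random variable $S$. Let $J=\sum_v I(X_v;S)$. Then*
$$\mathbb E\left|\Pr\Big[\sum_vX_v>0\,\Big|\,S\Big]-\frac12\right|
=O\!\left(\sqrt{\frac{J+1}{q}}\right).$$

*Proof.* Let $m_v=\mathbb E[X_v\mid S]$, $m=\sum_vm_v$, and $V=\sum_vm_v^2$. Pinsker's inequality gives $\mathbb EV\le2J$. The conditional variance of $\sum_vX_v$ is $q-V$, so the law of total variance gives $\mathbb Em^2=\mathbb EV$.

If $V\le q/2$, the Berry–Esseen theorem bounds the deviation from $1/2$ by $O((|m|+1)/\sqrt q)$. Otherwise, the deviation is at most $1/2\le\sqrt{V/q}$. Take expectations and apply Jensen's inequality. ∎

**Lemma 4.4.** *An $r$-round protocol of cost $C$ guesses $\sigma$ with probability at most*
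$$\frac12+O\!\left(rb\left(\frac{\sqrt C}{L}+\frac1{\sqrt L}\right)\right).$$

*Proof.* By averaging, we may fix the protocol's randomness. Let $\Pi_i$ be the transcript of the first $i$ rounds. A transcript constrains each voter's input separately, so the voters remain independent conditional on it.

Let $\delta_i$ be the expected total variation distance between the law of $K_{i+1}$ given $\Pi_i$ and the uniform law. Then $\delta_0=0$.

For $i\ge1$, let $S_i$ consist of $\Pi_{i-1}$ and the round-$i$ messages of the stage-$i$ voters. Let $d(k,S_i)$ be the distance from uniform, given $S_i$, of the $b$ values of frame $k$ at stage $i$.

The index $K_i$ depends only on earlier stages. Given $\Pi_i$, the input of stage $i$ is therefore independent of $K_i$, and it has the same law as given $S_i$. By convexity,
$$\delta_i\le\mathbb E\,d(K_i,S_i).$$
Given $\Pi_{i-1}$, the variables $K_i$ and $S_i$ are independent, because messages within a round are simultaneous. Replacing $K_i$ by a uniform index gives
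$$\delta_i\le\delta_{i-1}+\frac1L\sum_k\mathbb E\,d(k,S_i).$$

Let $J_{j,k}$ be the quantity $J$ of Lemma 4.3 for frame $k$ of carousel $j$, with $S=S_i$. All input bits are independent, so $\sum_{j,k}J_{j,k}\le H(S_i)\le C$. The $b$ carousels are conditionally independent, so $d(k,S_i)$ is at most the sum of their individual deviations from $1/2$. Lemma 4.3 and concavity now give
$$\delta_i-\delta_{i-1}\le O\!\left(b\sqrt{\frac{C/(bL)+1}{q}}\right).$$
Sum over $i$ and use $q>L$. The probability of guessing $\sigma$ is at most $1/2+\delta_r$. ∎

**Proof of Theorem 1.1.** Outside $H^*$, the construction has at most $cL(2b)^{r+3}$ positions, for an absolute constant $c$. Let $L$ be the largest power of two with
$$cL(2\log n)^{r+3}\le n/10.$$
Choose $M\ge0.9n$ so that there are exactly $n$ positions, and complete the market as in Section 2.

The bound on $r$ gives $(2b)^{r+1}\le n^{1/4+o(1)}$ and $L\ge n^{3/4-o(1)}$. In particular, $W_i\le(q-1)/2$. Since $K_i$ is independent of the bits of stage $i$, the hypothesis of Lemma 4.2 fails with probability at most $\sum_i bW_i/\sqrt q=o(1)$. This proves (a).

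Under that hypothesis, the correct case determines $\sigma$, and so does any stable matching. Lemma 4.4 then gives $C=\Omega(L^2/(rb)^2)$. Since $r,b\le\log n$, this proves (b).

For (c), ask the voters of stage $i$ for their frame-$K_i$ bits in round $i+1$. Then output the matching of Lemma 4.2. ∎

## 5 Lower Bound for Deterministic Protocols

The preceding market can be solved stage by stage. To handle unlimited interaction, we make the positions of the carousels depend on one another cyclically. A deterministic protocol can then be led to learn many frames that end up unused.

We first define a hard Boolean function, then realize it by a market, and finally pass from queries to communication.

### 5.1 A Hard Function

A *module* is a Boolean function whose variables are arranged in ordered columns of a common *length*. A single variable is a module. We combine modules on disjoint variables using two operations.

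- **Parity.** Place three modules of equal length side by side, and take the XOR of their values.
- **Triangle.** Take modules $X,Y,Z$ of one length and *partners* $X',Y',Z'$ of another, all with the same number of columns. Concatenate corresponding columns in the orders $XX'$, $Y'Y$, and $ZZ'$.

To define a triangle's value, partition the values of $(X,Y,Z)$ into the five patterns
$$11{*},\qquad0{*}1,\qquad{*}00,\qquad101,\qquad010.$$
In the first three patterns, the starred module is *skipped*, and the triangle takes the value of that module's partner. In the last two, it takes value 0.

An assignment to the variables labels every submodule as *active*, *passed*, or *pending*.

- The root is active, as are all children of an active parity.
- In each pair of an active triangle, the unprimed module is active unless it is skipped. If it is skipped, its partner is active.
- The other member of the pair is passed if it comes first in the column order, and pending if it comes second.
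- Descendants of passed and pending modules inherit that label.

Each column therefore consists of passed variables, then one active variable, then pending variables.

Write $D(G)$ for the deterministic query complexity of $G$. An adversary can answer any $D(G)-1$ queries while keeping both values of $G$ possible.

**Lemma 5.1.** *For every $\varepsilon>0$ and infinitely many $L$, there is a module $G$ of length $L$ and depth $O_\varepsilon(\log L)$ with $D(G)\ge NL^{1-\varepsilon}$, where $N$ is its number of columns.*

*Proof.* Run a separate adversary for each child $F$ of an operation. At the $D(F)$th query to $F$, we may *settle* $F$ to either value, by fixing a consistent completion. It follows that query complexities add under parity.

Consider a triangle whose unprimed children are copies of $T$ and whose partners are copies of $P$. Settle every partner to 1 when its turn comes. Settle the first two of $X,Y,Z$ in agreement with the pattern $101$, and the third in disagreement with it.

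The pattern $101$ gives value 0, while each of its three neighbors gives the value of a partner. Both values thus remain possible until all three unprimed children, and the selected partner, are settled. The triangle has complexity at least $3D(T)+D(P)$.

Starting from a module $F$, let $P_0=T_0=F$. Let $P_{i+1}$ be the parity of three copies of $P_i$. Let $T_{i+1}$ be the triangle on three copies of $T_i$, with copies of $P_i$ as partners. By induction, $T_\kappa$ multiplies the number of columns by $3^\kappa$, multiplies the length by $\kappa+1$, and satisfies
$$D(T_\kappa)\ge3^\kappa(1+\kappa/3)\,D(F).$$

Choose $\kappa$ with $(\kappa+1)^\varepsilon\ge3$. Apply the map $F\mapsto T_\kappa$ a total of $d$ times, starting from one variable. The result has depth $\kappa d$, length $L=(\kappa+1)^d$, and complexity at least $NL/3^d\ge NL^{1-\varepsilon}$. ∎

### 5.2 Constructing the Stable Matching Instance

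We first show that networks can perform small table lookups. A *waste arc* is an outgoing arc whose loose end we ignore for now.

**Lemma 5.2.** *Let $\mathcal P\subseteq\{0,\ldots,4\}^a$ be a set of at least two vectors, pairwise incomparable in the coordinatewise order. Let $\phi$ map $\mathcal P$ to nonnegative integer vectors of sum at most $U$, and let $\omega\ge|\mathcal P|U$. There is a network with waste arcs that, for each $p\in\mathcal P$, has a flow with inputs $\omega p$ and outputs $\phi(p)$.*

*Proof.* Create a node for every input coordinate, every $p'\in\mathcal P$, and every output coordinate.

Input node $i$ has four consecutive blocks of outgoing arcs, each of total capacity $\omega$. Block $\ell$ has an arc of capacity $U$ to every $p'$ with $p'_i\ge\ell$. A waste arc takes the rest of the block.

On input $\omega p$, node $p'$ receives $U\sum_i\min(p_i,p'_i)$. This equals $U\|p'\|_1$ if $p'=p$, and is at most $U(\|p'\|_1-1)$ otherwise.

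Give node $p'$ first a waste arc of capacity $U(\|p'\|_1-1)$, then arcs with capacities $\phi(p')$ to the output nodes, and finally a waste arc of capacity $U$. Only node $p$ sends flow to the output nodes, which pass it on. ∎

A module connects to its parent through a *port* of some *scale* $w$. The port consists of an input arc of capacity $2w$ from the parent, and output arcs 0 and 1, each of capacity $w$, back to the parent. A port with input $x$ *shows* the bit $s$ if output $s$ carries $\min(x,w)$ and the other output carries the remainder.

**Lemma 5.3.** *For each operation and each $w\ge1$, there is a network with zero supplies whose only loose arcs are its own port, of scale $w$, and one port per child. It has the following properties.*

1. *Every node has equal incoming and outgoing capacity.*
2. *Given any values of the children and any integer input $x\in[0,2w]$, there is a flow in which its own port shows the operation's value. The ports of active children show their values, those of passed children are saturated, and those of pending children are empty.*
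3. *For a triangle, the children's scales are at most $800w$. For a parity, they can be any common integer $w'\ge8w$, and each child receives input exactly $w'$. The total capacity is at most a constant times the largest scale.*

*Proof.* We first allow supplies and waste arcs, and remove them at the end.

*Showing a value.* Suppose two control arcs carry $sw$ and $(1-s)w$, where $s$ is the desired value. Send the input $x$ and the first control to a node with three outgoing arcs, each of capacity $w$. Its second arc is output 1. Its first and third arcs go to a node with supply $-w$, which also receives the second control and whose only outgoing arc is output 0. For either value of $s$, the port shows $s$. It remains to produce the controls.

*Parity.* Supply each child with input $w'$. The children's outputs, divided by $w'$, form one of eight incomparable vectors. Lemma 5.2, with $U=w$, produces the controls.

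*Triangle.* Measure flow in units of $200w$, and give $X,Y,Z$ ports of scale 4 in these units. Use the following nodes, where $o_1,\ldots,o_4$ are exit arcs.

| Node | Supply | Outgoing arcs in order, with capacities |
|---|---|---|
| $v_1$ | $2$ | $X:8$ |
| $v_2$ | $-2$ | $v_1:2,\quad Y:8$ |
| $v_3$ | $4$ | $Z:8,\quad o_4:1,\quad v_2:1$ |
| $v_4$ | $0$ | $o_1:3,\quad v_1:1$ |
| $v_5$ | $0$ | $v_2:3,\quad o_2:1$ |
| $v_6$ | $0$ | $o_3:2,\quad v_3:2$ |

Outputs 0 and 1 of $X$ go to $v_4$ and $v_5$. Those of $Y$ go to $v_1$ and $v_3$. Those of $Z$ go to $v_2$ and $v_6$. The next table specifies a flow for each pattern.

| Pattern | Outputs of $X$ | Outputs of $Y$ | Outputs of $Z$ | Exits |
|---|---|---|---|---|
| $11{*}$ | $(0,4)$ | $(0,4)$ | $(4,4)$ | $(0,1,2,1)$ |
| $0{*}1$ | $(2,0)$ | $(0,0)$ | $(2,4)$ | $(2,0,2,0)$ |
| ${*}00$ | $(4,4)$ | $(3,0)$ | $(4,0)$ | $(3,1,0,0)$ |
| $101$ | $(1,4)$ | $(1,0)$ | $(2,4)$ | $(1,1,2,0)$ |
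| $010$ | $(4,1)$ | $(0,1)$ | $(4,1)$ | $(3,0,1,0)$ |

To check a row, fill the outgoing arcs of $v_4,v_5,v_6,v_3,v_2,v_1$ in that order. Each child's input then equals the sum of its listed outputs. Unskipped children show their values. A skipped $X$ or $Z$ is saturated, and a skipped $Y$ is empty, as required.

The five exit vectors are distinct and have the same sum, so they are incomparable. Return to the original units, and give the partners ports of scale $8w$. Apply Lemma 5.2 to the exits, with $U=40w$ and $\omega=200w$, to produce:

- Input $0$, $8w$, or $16w$ to each partner, according to whether it is pending, active, or passed.
- A flow of $8w$ on one of five signal arcs, identifying the pattern.

The signals and the partners' outputs form eight vectors. Vectors for different patterns are incomparable because of the signals. Vectors for the same pattern have equal sums. A second application of Lemma 5.2, with $U=w$ and $\omega=8w$, produces the controls.

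*Removing supplies and waste.* Add a reservoir node, and direct all waste arcs to it. Replace each positive supply by an arc of that capacity from the reservoir. Replace each negative supply by an arc of the corresponding capacity to the reservoir, placed first in the node's order. Saturate these replacement arcs in all the flows above. Every port conserves flow, so flow is also conserved at the reservoir.

Finally, balance the capacities at each other node by adding one arc to or from the reservoir. Put these arcs last in their tails' orders, and give them zero flow. Every port has equal capacity in its two directions, so the reservoir is balanced as well. ∎

By property 1, we also obtain a flow by leaving all arcs empty or by saturating them all. We use these flows for pending and passed modules, respectively.

**Attaching carousels.** Take $G$ from Lemma 5.1, with $\varepsilon/2$ in place of $\varepsilon$. Let $B$ be a power of three with $4L\le B\le12L$. Replace each variable by a ternary parity tree on $B$ new variables, called *cells*. The resulting module has $NB$ columns of $L$ cells each, and its depth $\Delta$ is $O_\varepsilon(\log L)$.

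Apply Lemma 5.3 to every operation, starting with scale 1 at the root. All cells are children of parities, so we can give them the common scale $W=800^{\Delta+1}$.

Give each column a carousel with $q$ voters and $W$ taps. Its frames correspond, in order, to the cells of the column. Connect the port of cell $k$ as follows.

- The input arc ends at a new node $d_k$.
- Node $d_k$ first has an arc of capacity $W$ to $d_{k-1}$, where $d_{-1}$ is a sink of capacity $W$. It then has a unit arc to each of the $2W$ desks of frame $k$.
- Each side-$s$ desk has a unit arc to a collecting node, whose outgoing arc is output $s$ of the port.
- Each desk ranks the resident arriving from $d_k$ first, its caller second, and its own resident last.

At the root, one extra resident supplies an input of 1. It lists only the node that receives this input. The root's outputs end at two sinks of capacity one.

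Let $z$ be the assignment to the variables of $G$ determined by the frame values. Each variable of $z$ is the XOR of the values of one frame across $B$ carousels.

**Lemma 5.4.** *If all frames are clear, every stable matching fills the root's sink numbered $G(z)$ and leaves the other root sink vacant.*

*Proof.* Choose flows from the root downward. Use property 2 of Lemma 5.3 for active modules, and the saturated or empty flow for the others. These flows agree on all ports.

Consider a column whose active cell is $K$, and put its carousel in frame $K$.

- For $k>K$, node $d_k$ receives no flow.
- Node $d_K$ receives $W$ units and sends them to $d_{K-1}$. The callers push $W$ units through the output given by the frame's value.
- For $k<K$, node $d_k$ receives $3W$ units and saturates all its arcs. Both outputs are saturated, and every desk holds its first choice.

These are the required port flows. By Lemmas 2.2 and 3.1, the resulting matching is stable. The root has input 1 and shows $G(z)$, so exactly the stated root sink is filled. Theorem 2.1 completes the proof. ∎

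The total capacity $V$ of the network outside the carousels is $L^{O_\varepsilon(1)}$ and does not depend on $q$. Also, $V\ge NBL$ and $V\ge W$. Let $q$ be the smallest odd integer at least $V^{12}$. The completed market has size
$$n=O(NBq\log^2q)=L^{O_\varepsilon(1)}.$$

### 5.3 Bounding the Communication

It remains to show that arbitrary messages are not much more useful than queries to the variables of $G$.

**Lemma 5.5.** *A deterministic protocol that outputs $G(z)$ whenever all frames are clear has cost $C=\Omega(qB\,D(G))$.*

*Proof.* We may assume that the protocol writes one bit at a time. Encode voter $v$'s bit in frame $k$ as $x_{v,k}\in\{-1,1\}$, with $+1$ for side 0. Let $\gamma=q^{-1/4}$.

We define a randomized adversary that keeps an independent distribution for each voter's input. Initially, all bits are independent with mean $\gamma$. When a voter speaks, the adversary samples the message from that voter's current distribution and conditions on it. Write $m_{v,k}$ for the current mean of $x_{v,k}$.

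The adversary may also *tilt* a carousel at a frame $k$. This multiplies the probability of each possible input of each of its voters by
$$1-4\gamma(x_{v,k}-m_{v,k}).$$
The factor is positive and has mean one. Tilting therefore preserves independence between voters and consistency with the transcript. Each carousel will be tilted at most once.

Call a carousel *spoiled for $k$* if, at some time before it is tilted,
$$\frac1q\sum_vm_{v,k}^2>\frac1{100}.$$
A variable of $G$ becomes *touched* when at least half of its $B$ carousels are spoiled for its frame. At that moment, submit the variable as a query to an optimal query adversary for $G$. If the answer is 1, tilt one of its carousels at that frame, choosing a carousel that is untilted and not spoiled for the frame. If the answer is 0, do nothing.

Such a carousel exists. A message affects only one carousel, so at most $(B+1)/2$ are spoiled at that moment. Fewer than $L\le B/4$ have been tilted.

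*Messages change the sums only slightly.* Fix a carousel. Before its tilt, and again after it, the quantities
$$\sum_vm_{v,k}\qquad\text{and}\qquad\sum_v\mathbb E[x_{v,k}x_{v,k'}]\quad(k\ne k')$$
are martingales, where expectations use the current distributions. Each summand is a martingale in $[-1,1]$, and a message changes only one summand. The change in each sum during either phase thus has variance at most $q$.

By Doob's inequality and a union bound, all these changes stay below $q^{2/3}$ in absolute value, except with probability $O(NBL^2q^{-1/3})=o(1)$. Call this event $\mathcal E$.

*A tilt changes exactly one frame value.* Assume $\mathcal E$. In an untilted carousel, every frame has average mean $(1+o(1))\gamma$. Tilting at $k$ changes $m_{v,k'}$ by $-4\gamma\operatorname{Cov}(x_{v,k},x_{v,k'})$.

If the carousel is not spoiled for $k$, the average covariance is at least $0.99$ for $k'=k$. For $k'\ne k$, Cauchy–Schwarz bounds its absolute value by
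$$\gamma^2+q^{-1/3}+\Big(\frac1q\sum_vm_{v,k}^2\Big)^{1/2}\le0.1+o(1).$$
From then on, frame $k$ has average mean at most $-2\gamma$, and every other frame has average mean at least $\gamma/2$.

Now sample an input from the final distributions. By Chebyshev's inequality and a union bound, with positive probability every frame's sum is within $q^{2/3}$ of its mean. Since $\gamma q=q^{3/4}$ is much larger than $q^{2/3}$ and $W$, all frames of such an input are clear. Exactly the tilted frames have value 1. Hence the variables equal to 1 are exactly those for which a tilt was made.

*Many variables are touched.* Suppose $\mathcal E$ holds and the protocol stops with fewer than $D(G)$ touched variables. The query adversary's answers then have two completions with different values of $G$.

Either completion can be realized by further tilts. Indeed, an untouched variable has fewer than $B/2$ spoiled carousels, and fewer than $L$ are used for the other variables in its column. We obtain two inputs with all frames clear, the same transcript, and different values of $G$. This contradicts correctness. The expected number of touched variables is therefore at least $(1-o(1))D(G)$.

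*Touching variables is expensive.* For this last calculation, freeze each voter's distribution just before its carousel is tilted, or when the protocol ends. Each message bit increases the total relative entropy from the initial distributions by at most one bit in expectation. The initial bits are independent, so superadditivity of relative entropy and Pinsker's inequality give
$$\mathbb E\sum_{v,k}(m_{v,k}-\gamma)^2\le2C.$$
Here the sum ranges over the voters of all carousels. Each frozen mean has expectation $\gamma$, so
$$\frac1q\,\mathbb E\sum_{v,k}m_{v,k}^2\le\frac{2C}{q}+NBL\gamma^2=\frac{2C}{q}+o(1).$$

For each carousel and frame, the stopped process $q^{-1}\sum_vm_{v,k}^2$ is a nonnegative submartingale. By the maximal inequality, the expected number of spoiled carousel–frame pairs is at most $200C/q+o(1)$. Each touched variable accounts for at least $B/2$ distinct pairs. Thus
$$(1-o(1))\,\frac B2\,D(G)\le\frac{200C}{q}+o(1),$$
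which proves the lemma. ∎

**Proof of Theorem 1.2.** Only voters have swaps, and each has $L$ of them. By Lemma 5.4, a protocol that always finds a stable matching computes $G(z)$ whenever all frames are clear. Lemmas 5.1 and 5.5 show that its cost is $\Omega(qBNL^{1-\varepsilon/2})$. Since $n=O(NBq\log^2q)$ and $\log q=O_\varepsilon(\log L)$, this is $\Omega(nL^{1-\varepsilon})$. ∎

## 6 Conclusion

Predicting preferences and predicting match ranks are very different tasks. Even when every list entry is known to within one position and the errors are independent, a few rounds of subquadratic communication may not locate the stable partner of a typical hospital. Deterministic protocols may need nearly all of the missing information, even with unlimited interaction. Both obstacles arise in markets where one bit per resident verifies stability. Guarantees for pruning in few rounds must therefore rely on more than accurate list predictions and independence.

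The main remaining question is whether randomization and many rounds together always allow an exact stable matching to be found with $n^{2-\Omega(1)}$ bits in a swap market. By Theorem 1.1, any such protocol needs $\Omega(\log n/\log\log n)$ rounds.
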